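\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\ch}{\mathrm{ch}}

\title{Relational Boosted Regression Trees in Near-Linear Time per Leaf}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known algorithms for boosting regression trees over a general acyclic join make on the order of $mL^2$ passes over the tables to add a tree with $L$ leaves to $m$ earlier trees. We give an algorithm that makes $O(L)$ passes, whatever the value of $m$. Its remaining work depends only polylogarithmically on the size of the tables. It returns a $(1\pm\epsilon)$-approximation of the sum of squared residuals. It also chooses a split with at least $1-\epsilon$ times the best gain at every node where that gain is at least an $\eta$ fraction of the current loss. Both $\epsilon$ and $\eta$ can be polynomially small at no cost in the leading term. A reduction from branching program satisfiability gives evidence that the threshold $\eta$ cannot be removed.
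\end{abstract}

\section{Introduction}

Training data is often kept in normalized form, as tables $T_1,\dots,T_\tau$ with at most $n$ rows each and $d$ columns in total. The training examples are the rows of the design matrix $J=T_1\bowtie\cdots\bowtie T_\tau$, of which there can be $n^\tau$. A relational algorithm learns from $J$ while working only on the tables. We assume throughout that the join is acyclic.

A boosted regressor is a sum of regression trees $R_1,\dots,R_M$, each with at most $L$ leaves. When $m$ trees with predictions $\hat y_1,\dots,\hat y_m$ have been built, tree $R_{m+1}$ is fitted to the residual
\[
r(x)=x_y-\hat y_1(x)-\cdots-\hat y_m(x),
\]
where $x_y$ is the label of the row $x$. We call the sum of squared residuals $\Lambda=\sum_{x\in J}r(x)^2$ the \emph{current loss}. The tree is grown greedily. At a node $v$ one looks for the threshold split that lowers the squared error the most. The decrease is the \emph{gain} of the split, and $\Gamma_v$ denotes the largest gain available at $v$.

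The difficulty in the relational setting is that $r$ is not a column of any table. It is a combination of the label and the indicators of $mL$ leaves. Cromp, Samadian and Pruhs~\cite{CSP} train $R_{m+1}$ with $O(m^2L^3\tau)$ SumProd queries. Their main theorem lowers this to $O(mL^2\tau)$ queries by approximating sums of squared residuals within a factor $1\pm\epsilon$. To cover all splits of a node, those queries operate on sketches of length $\Theta(3^\tau nd/\epsilon^2)$. Since gains can be computed from counts and sums alone~\cite{CART,JoinBoost}, their method also yields an exact algorithm with $O(mL^2)$ scalar queries and runtime $O(mL^2(\tau+d)n)$. This is the best bound we know of. In all these algorithms, every new node makes a pass over the tables for every old leaf.

We remove this factor of $mL$. Given $\epsilon,\eta,\delta\in(0,1/2)$, our algorithm trains $R_{m+1}$ with $O(L)$ passes over the tables, in time
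\begin{equation}\label{eq:time}
\tO\Big(L(\tau^3+d)\,n+\frac{\tau^7d^2(m+1)L}{\epsilon^2\eta}\Big).
\end{equation}
Here $\tO$ hides factors polylogarithmic in $n,d,\tau,M,L,1/\epsilon,1/\eta$ and $1/\delta$. For a fixed schema and $n\ge(m+1)/(\epsilon^2\eta)$, the time is $\tO(Ln)$ in place of $O(mL^2n)$. With probability $1-\delta$ the following holds in all $M$ rounds (Theorem~\ref{thm:main}). Every split made at a node with $\Gamma_v\ge\eta\Lambda$ has gain at least $(1-\epsilon)\Gamma_v$. The sum of squared residuals is approximated within $1\pm\epsilon$ on $J$, and on every side of a candidate split that carries an $\eta$ fraction of it. These guarantees are relative to the current loss, however small it has become compared with the labels.

The algorithm sketches each leaf once, when the leaf is created. From the stored sketches it draws rows of $J$ with probability proportional to $r(x)^2$, with no further pass over the tables and regardless of cancellation among the leaves. Reusing a sketch is normally unsafe, because later trees depend on it. Here the sketch only steers a random walk whose output distribution is essentially independent of the sketch, so one sketch serves all rounds.

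The result has two costs. The sketches take $\tO(\tau^3n)$ space for each leaf built, and nodes with $\Gamma_v<\eta\Lambda$ get no multiplicative guarantee within time~\eqref{eq:time}. The algorithm detects the nodes where the guarantee may fail and can treat them exactly, at the old price per node. For arbitrary given trees, we show that a polynomial improvement on the old bound with a guarantee at all nodes would give an exponentially faster satisfiability algorithm for branching programs. The same is true of a polynomial improvement on our time for approximating the loss.

\subsection{Preliminary}

\subsubsection{FAQs and Relational Algorithms}

We charge unit time for an operation on real numbers and for drawing a uniform number in $[0,1]$. We assume $J\neq\emptyset$ and delete every table row that takes part in no row of $J$. Fix a join tree (see Appendix~\ref{app}) rooted at $T_1$, numbered so that the parent $p(j)$ of each $j>1$ is smaller than $j$. Let $\ch(i)$ be the set of children of $i$.

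Sort each $T_j$ by the columns it shares with its parent. The rows of $T_j$ that agree with a row $\rho\in T_{p(j)}$ then form a nonempty interval $T_j[\rho]$. A row $x\in J$ is the same as a choice of rows $x^i\in T_i$ with $x^j\in T_j[x^{p(j)}]$ for all $j>1$. We write $x_j$ for the value of feature $j$ in $x$. The label is not a feature. This preprocessing, together with sorting each feature, takes time $\tO(\tau dn)$ and is done once.

A \emph{product function} has the form $f(x)=\prod_{i}f_i(x^i)$ and is stored by tabulating each $f_i:T_i\to\R$. The label is a product function, and so is the product of two product functions. A \emph{box} is a subset of $J$ obtained by restricting each feature to an interval. There are at most $(n+1)^{2d}$ boxes. The set $J^{(v)}$ of rows that reach a tree node $v$ is a box.

\begin{lemma}[\cite{Yann,FAQ}]\label{lem:faq}
The indicator of a box is a product function and can be tabulated in time $O((\tau+d)n)$. Given a product function $f$, in time $O((\tau+d)n)$ one can compute the sums of $f$ over $\{x\in J:x_j<\alpha\}$ and over $\{x\in J:x_j\ge\alpha\}$, for all features $j$ and all values $\alpha$ of feature $j$.
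\end{lemma}

We count this computation as one SumProd query. Its standard proof is recalled in Appendix~\ref{app}.

\subsubsection{Tensor Sketch}

We use CountSketch~\cite{CCF} and the recursive tensor sketch of Ahle et al.~\cite{Ahle}. Only a fourth moment bound is needed, so we include the short proofs. All norms are Euclidean, and $\otimes$ is the Kronecker product.

\begin{definition}
A random matrix $S$ is \emph{$\theta$-good} if $\E\|Sz\|^2=\|z\|^2$ and $\E\|Sz\|^4\le\theta\|z\|^4$ for every fixed vector $z$.
\end{definition}

\begin{lemma}\label{lem:good}
A block-diagonal matrix with $\theta$-good blocks is $\theta$-good, whether or not the blocks are independent. If $S$ and $S'$ are independent and are $\theta$-good and $\theta'$-good, then $SS'$ (when defined) and $S\otimes S'$ are $\theta\theta'$-good.
\end{lemma}
\begin{proof}
For blocks $S_a$ acting on the parts $z_a$ of $z$, the expectations add up. The triangle inequality in $L^2$ gives
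\[
\Big(\E\big(\textstyle\sum_a\|S_az_a\|^2\big)^2\Big)^{1/2}\le\sum_a\big(\E\|S_az_a\|^4\big)^{1/2}\le\sqrt\theta\,\|z\|^2 .
\]
For $SS'$, condition on $S'$. Finally, $S\otimes S'=(S\otimes \mathrm{Id})(\mathrm{Id}\otimes S')$, and both factors are block-diagonal up to the order of coordinates.
\end{proof}

Let $k\ge2$ be a power of two, and from now on let $\theta=1+9/k$. A \emph{CountSketch} is a matrix with $k$ rows and independent columns. Each column has one uniformly random sign in a uniformly random position and is zero elsewhere.

\begin{lemma}\label{lem:merge}
A CountSketch is $\theta$-good. For each $c\ge1$ there is a $\theta^{c-1}$-good $k\times k^c$ matrix $G$, called a \emph{merger}, such that $G(z_1\otimes\cdots\otimes z_c)$ can be computed from $z_1,\dots,z_c\in\R^k$ in time $O(ck\log k)$.
\end{lemma}
\begin{proof}
For a CountSketch $C$, expanding gives $\E\|Cz\|^2=\|z\|^2$ and $\E\|Cz\|^4=\|z\|^4+\frac2k\sum_{a\ne b}z_a^2z_b^2$.

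For $c=1$ take the identity. For $c=2$, let $H$ be the $k\times k$ Hadamard matrix with entries $\pm1$. Let $D,D'$ be independent diagonal matrices of random signs, and put $U=HD\otimes HD'$. Then $\|Uz\|^2=k^2\|z\|^2$ always. A row of independent random signs is $3$-good, so each row of $U$ is $9$-good by Lemma~\ref{lem:good}. Let $G$ consist of $k$ independent uniformly chosen rows of $U$, scaled by $k^{-1/2}$. Given $U$, the value $\|Gz\|^2$ is an average of $k$ independent variables with mean $\|z\|^2$. Hence
\[
\E\|Gz\|^4\le\|z\|^4+\tfrac1k\max_a\E(Uz)_a^4\le\theta\|z\|^4 .
\]
Two fast Hadamard transforms compute $G(z_1\otimes z_2)$. For $c>2$, absorb one factor at a time with independent copies of this matrix and apply Lemma~\ref{lem:good}.
\end{proof}

We also use the median trick. Suppose that each of $\lambda$ independent estimates misses an interval with probability at most $1/4$. By Hoeffding's inequality, their median misses it with probability at most $e^{-\lambda/8}$.

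\subsection{Related Works}

The closest work is~\cite{CSP}. Single regression trees are trained relationally in~\cite{LMFAO}. JoinBoost~\cite{JoinBoost} stores residuals explicitly when the join is no larger than one fact table. For many-to-many joins it confines each tree to one cluster of tables. Sketches for linear regression over joins are given in~\cite{JSWY}. For relational $k$-clustering, \cite{ES} reduces the number of passes from quadratic to linear in $k$ by geometric methods. Sampling examples according to their residuals is common in boosting~\cite{LightGBM,MVS}, but those methods compute the residual of every example.

Our tools have the following sources. Recursive sketches of length polynomial in the tensor order are due to~\cite{Ahle}, and~\cite{Heddes} applies them along acyclic tensor networks and joins. Section~\ref{sec:sketch} is an adaptation of that approach. Sketches guide index-by-index sampling from tensor product matrices in~\cite{WZ}. The exact sampler of~\cite{Bharadwaj} uses Gram matrices, whose size is quadratic in the number of columns. The random walk that turns rough counts into accurate samples is due to Sinclair and Jerrum~\cite{SJ}. Reusing a sketch by coupling with an ideal sampler also appears, for sampling matrix entries, in~\cite[Lemma~6.1]{SDP}. The inner product estimator of Section~\ref{sec:est} is Tang's~\cite{Tang}. Tang also samples from linear combinations of vectors, at a cost that grows with the cancellation in the combination. Our contributions are the incremental residual sampler over acyclic joins, the training bound it gives, and the lower bounds.

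Section~\ref{sec:exact} records the exact baseline. Section~\ref{sec:approx} gives the new algorithm, and Section~\ref{sec:lower} gives the lower bounds.

\section{Exact Algorithm}\label{sec:exact}

This section fixes notation and describes the baseline. We do not claim it as new.

\subsection{Training a Single Regression Tree (Algorithm 1)}

Let $r$ be the function to be fitted. For a box $B$ put
\[
s(B)=\sum_{x\in B}r(x),\qquad u(B)=\sum_{x\in B}r(x)^2 .
\]
The best constant prediction on a nonempty box $B$ is $s(B)/|B|$, and its squared error is $u(B)-s(B)^2/|B|$. A \emph{candidate split} at $v$ divides $J^{(v)}$ into two nonempty boxes $A=\{x\in J^{(v)}:x_j<\alpha\}$ and $B=J^{(v)}\setminus A$. As in~\cite{CART}, we score it by the total squared error of its two sides.\footnote{The formulas in~\cite{CSP} also use the unweighted sum of the two mean squared errors. We treat only the standard, size-weighted score.} The terms $u$ cancel in the gain, which is
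\begin{equation}\label{eq:gain}
\Gamma(A,B)=\frac{s(A)^2}{|A|}+\frac{s(B)^2}{|B|}-\frac{(s(A)+s(B))^2}{|A|+|B|}
=\frac{|A||B|}{|A|+|B|}\Big(\frac{s(A)}{|A|}-\frac{s(B)}{|B|}\Big)^2 .
\end{equation}
Algorithm 1 visits nodes in breadth-first order and applies a split of largest gain at each. It stops when there are $L$ leaves or no candidate split remains. If $r$ is the label, two SumProd queries give all counts and sums needed at a node.

\subsection{Exact Algorithm for Boosted Trees (Algorithm 2)}

After $m$ trees, the residual is a combination of $K\le mL+1$ product functions,
\begin{equation}\label{eq:comb}
r=\sum_{\ell=1}^{K}c_\ell f^\ell .
\end{equation}
Here $f^1$ is the label and $c_1=1$. Every other $f^\ell$ is the indicator of a leaf, and $-c_\ell$ is the prediction of that leaf. Algorithm 2 is Algorithm 1 with the sums $s$ computed term by term.

\begin{theorem}\label{thm:exact}
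Algorithm 2 finds a best split at one node with $O(K)$ SumProd queries. It trains $R_{m+1}$ in time $O((m+1)L^2(\tau+d)n)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:faq} to the indicator of $J^{(v)}$ and to its product with each $f^\ell$. This gives every quantity in~\eqref{eq:gain}. The tree has fewer than $2L$ nodes.
\end{proof}

\section{Approximation Algorithm}\label{sec:approx}

\subsection{Sketching the Leaves}\label{sec:sketch}

A row of $J$ can be selected one table at a time, by binary search within each table. A \emph{state} of this search is a tuple $\sigma=(\rho_1,\dots,\rho_{i-1};I)$, where $I$ is an interval of $T_i$. It represents the set
\[
J_\sigma=\{x\in J: x^1=\rho_1,\dots,x^{i-1}=\rho_{i-1},\ x^i\in I\}.
\]
The states form a tree whose root is $\sigma_0=(\,;T_1)$.
\begin{itemize}
\item If $|I|>1$, then $\sigma$ has two children, obtained by halving $I$.
\item If $I=\{\rho_i\}$ and $i<\tau$, then $\sigma$ has the single child $(\rho_1,\dots,\rho_i;T_{i+1}[\rho_{p(i+1)}])$.
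\item If $|I|=1$ and $i=\tau$, then $\sigma$ is \emph{terminal}, and we identify it with the only row of $J_\sigma$.
\end{itemize}
The children of $\sigma$ partition $J_\sigma$. A path from $\sigma_0$ to a terminal has at most $h=\tau(\lceil\log_2n\rceil+1)$ states, so there are at most $hn^\tau$ states. This tree is never stored.

We now define a sketch for each state. For an interval $I$ of $T_i$, let $J_{i,I}$ be the join of $I$ with all tables below $T_i$ in the join tree. It is the disjoint union
\begin{equation}\label{eq:rec}
J_{i,I}=\bigsqcup_{\rho\in I}\ \{\rho\}\times\prod_{j\in\ch(i)}J_{j,T_j[\rho]} .
\end{equation}
Independently draw a $k\times k$ CountSketch $C_\rho$ for every row $\rho$ of every table, and a merger $G_i$ with $|\ch(i)|$ factors for every table. If $\ch(i)$ is empty, let $G_i$ map the scalar $1$ to the first unit vector of $\R^k$. For a vector $z$ indexed by $J_{i,I}$, with blocks $z_\rho$ as in~\eqref{eq:rec}, define recursively
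\begin{equation}\label{eq:sketch}
S_{i,I}\,z=\sum_{\rho\in I}C_\rho\,G_i\Big(\bigotimes_{j\in\ch(i)}S_{j,T_j[\rho]}\Big)z_\rho .
\end{equation}

Consider a state $\sigma=(\rho_1,\dots,\rho_{i-1};I)$. Deleting $T_1,\dots,T_{i-1}$ from the join tree leaves the subtrees rooted at the members of $F_i=\{i\}\cup\{j>i:p(j)<i\}$. Put $I_i=I$, and $I_j=T_j[\rho_{p(j)}]$ for the other $j\in F_i$. Then $J_\sigma$ is in natural bijection with $\prod_{j\in F_i}J_{j,I_j}$. With one more independent merger $G_i'$ for each $i$, define
\[
S_\sigma=G_i'\bigotimes_{j\in F_i}S_{j,I_j}.
\]
For a function $f$ on $J$, let $f|_\sigma$ be the vector of its values on $J_\sigma$.

\begin{lemma}\label{lem:sketch}
(a) Let $\zeta\in(0,1)$ and $k\ge144\tau/\zeta^2$. For a fixed state $\sigma$ and a fixed vector $z$, we have $\big|\|S_\sigma z\|^2-\|z\|^2\big|\le\zeta\|z\|^2$ with probability at least $3/4$.

(b) A product function $f$ can be \emph{inserted} by one pass over the tables, in time $O(\tau nk\log k)$. Afterwards $S_\sigma f|_\sigma$ can be computed for any state $\sigma$ in time $O(\tau k\log k)$.
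\end{lemma}
\begin{proof}
(a) Let $\tau_i$ be the number of tables in the subtree of $i$. We claim that $S_{i,I}$ is $\theta^{2\tau_i-1}$-good. By~\eqref{eq:sketch}, $S_{i,I}$ is the CountSketch $[C_\rho]_{\rho\in I}$ times a block-diagonal matrix that is independent of it. If $i$ has no children, the blocks are $1$-good and the claim follows. Suppose $i$ has $c\ge1$ children. Sketches of different children use disjoint sets of random matrices. By induction and Lemmas~\ref{lem:good} and~\ref{lem:merge}, each block is good with exponent
\[
(c-1)+\sum_{j\in\ch(i)}(2\tau_j-1)=2\tau_i-3 .
\]
Different blocks are dependent, which Lemma~\ref{lem:good} allows. The CountSketch adds one to the exponent, and the claim follows.

In the same way $S_\sigma$ has exponent at most $|F_i|-1+\sum_{j\in F_i}(2\tau_j-1)\le2\tau$. The variance of $\|S_\sigma z\|^2$ is therefore at most $(e^{18\tau/k}-1)\|z\|^4\le(36\tau/k)\|z\|^4$. Chebyshev's inequality gives (a).

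(b) Let $f_{i,I}$ be the vector indexed by $J_{i,I}$ whose entries are the products of the factors $f_j$ over the subtree of $i$. Put $a_{i,I}=S_{i,I}f_{i,I}\in\R^k$. By~\eqref{eq:rec} and~\eqref{eq:sketch},
\[
a_{i,I}=\sum_{\rho\in I}f_i(\rho)\,C_\rho\,G_i\Big(\bigotimes_{j\in\ch(i)}a_{j,T_j[\rho]}\Big).
\]
For $i=\tau,\dots,1$, compute the summand of each $\rho\in T_i$ and store the prefix sums along $T_i$. Any $a_{i,I}$ is then a difference of two stored vectors. One summand costs $O((1+|\ch(i)|)k\log k)$, for a total of $O(\tau nk\log k)$. Finally,
\[
S_\sigma f|_\sigma=\Big(\prod_{j<i}f_j(\rho_j)\Big)\,G_i'\Big(\bigotimes_{j\in F_i}a_{j,I_j}\Big).\qedhere
\]
\end{proof}

Used directly, this sketch gives the guarantee of~\cite{CSP} at one node with length $\tO(\tau/\epsilon^2)$ in place of $3^\tau nd/\epsilon^2$. This is to be expected from~\cite{Ahle,Heddes}, and it still takes a pass for every old leaf.

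\begin{corollary}\label{cor:node}
For a given node $v$, with probability $1-\delta$, the values $u(A)$ and $u(B)$ of all candidate splits can be approximated within $1\pm\epsilon$ in time $\tO(K\tau^3dn/\epsilon^2)$.
\end{corollary}
\begin{proof}
Take each table in turn as the root. Draw $O(\log(\tau n/\delta))$ fresh sketches with $\zeta=\epsilon$, and insert each $f^\ell$ multiplied by the indicator of $J^{(v)}$. For every row $\rho$ of the root, $(\,;\{\rho\})$ is a state. By linearity and the median trick we obtain, within $1\pm\epsilon$, the sum of $r^2$ over the rows of $J^{(v)}$ that use $\rho$. Each $u(A)$ and $u(B)$ is a prefix or suffix sum of these nonnegative numbers, in the order of the splitting feature.
\end{proof}

\subsection{Sampling Rows by Squared Residual}

From now on, $k$ is the least power of two with $k\ge576\tau$, which corresponds to $\zeta=1/2$. We keep $\lambda$ independent copies of the sketch and insert every function into all of them.

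Let $r$ be a linear combination of $K$ inserted functions, with $\Lambda=\sum_{x\in J}r(x)^2$. Put $W(\sigma)=\|r|_\sigma\|^2$. For a terminal $x$ let $\hW(x)=r(x)^2$. For any other state let $\hW(\sigma)$ be the median of $\|S_\sigma r|_\sigma\|^2$ over the copies. By linearity, $\hW(\sigma)$ can be computed in time $O(\lambda K\tau k\log k)$. Call the sketches \emph{accurate for $r$} if
\[
\tfrac12W(\sigma)\le\hW(\sigma)\le\tfrac32W(\sigma)\quad\text{for every state }\sigma .
\]
This depends only on the random matrices and on the vector $r$. For a fixed $r$, Lemma~\ref{lem:sketch}(a) and a union bound give
\begin{equation}\label{eq:acc}
\Pr[\text{the sketches are not accurate for }r]\le hn^\tau e^{-\lambda/8}.
\end{equation}

For $Z\ge0$, let $\mathcal D(r,Z)$ be the distribution that gives each $x\in J$ probability $r(x)^2/(\Lambda+Z)$ and gives an extra symbol $\bot$ probability $Z/(\Lambda+Z)$. If $\Lambda+Z=0$, it gives $\bot$ probability one. The extra symbol will let us measure $\Lambda$ from samples. We avoid using $\hW(\sigma_0)$ for that purpose, since it would reveal information about the sketches.

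The procedure $\textsc{Sample}(r,Z)$, with error parameter $\beta\in(0,1)$, works as follows. Add to the tree of states a new root $o$ with two children, $\sigma_0$ and a new terminal $\bot$, and set $W(\bot)=\hW(\bot)=Z$. Give the edge from each $\sigma\ne o$ to its parent the weight $\hW(\sigma)$. If both edges at $o$ have weight zero, return $\bot$. Otherwise consider the walk that stays in place with probability $1/2$, and else crosses an incident edge chosen with probability proportional to its weight. Run $q$ independent walks of $t$ steps from $o$, where
\[
q=\lceil3h\ln(2/\beta)\rceil,\qquad t=\big\lceil12h^2\ln(2q\sqrt{6h}/\beta)\big\rceil .
\]
Return the endpoint of the first walk that ends at a terminal, or $\bot$ if none does.

The analysis uses the following standard bound~\cite[Chapters 12 and 13]{LP}. Let $P$ be a lazy, irreducible, reversible chain with stationary distribution $\pi$, and let $\mathcal E(g)=\frac12\sum_{a,b}\pi(a)P(a,b)(g(a)-g(b))^2$. If $\mathrm{Var}_\pi(g)\le C\,\mathcal E(g)$ for all functions $g$, then $P^t(o,\cdot)$ is within total variation distance $\pi(o)^{-1/2}e^{-t/C}$ of $\pi$.

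\begin{lemma}\label{lem:walk}
$\textsc{Sample}(r,Z)$ evaluates $\hW$ at $O(h^3\log^2(2h/\beta))$ states. If the sketches are accurate for $r$, its output is within total variation distance $\beta$ of $\mathcal D(r,Z)$.
\end{lemma}
\begin{proof}
Each step needs at most three weights, which gives the first claim. Assume accuracy, so that $\hW$ and $W$ vanish on the same vertices. The case $\Lambda+Z=0$ is then immediate. Otherwise $o$ and the vertices with $W>0$ form a tree of depth at most $h$. On this tree the walk is reversible, with $\pi(\sigma)=\deg(\sigma)/\Delta$. Here $\deg$ is the weighted degree and $\Delta$ is the sum of all degrees.

Write $\sigma'\preceq\sigma$ if $\sigma'$ is $\sigma$ or a descendant of it. For $\sigma\neq o$, the values $W(\sigma')$ with $\sigma'\preceq\sigma$ at any one depth sum to at most $W(\sigma)$. Hence
\begin{equation}\label{eq:vol}
\sum_{\sigma'\preceq\sigma}\deg(\sigma')\le2\sum_{\sigma'\preceq\sigma}\hW(\sigma')\le3hW(\sigma)\le6h\hW(\sigma).
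\end{equation}
Likewise $\Delta=2\sum_{\sigma\ne o}\hW(\sigma)\le3h(\Lambda+Z)$. A terminal has degree exactly $W$. So the terminals have stationary mass at least $1/(3h)$, and $\pi$ conditioned on the terminals is exactly $\mathcal D(r,Z)$. Also $\deg(o)\ge(\Lambda+Z)/2$, so $\pi(o)\ge1/(6h)$.

For a function $g$ on the vertices, let $\nabla g(\sigma)$ be $g(\sigma)$ minus the value of $g$ at the parent of $\sigma$. Then $\mathcal E(g)=\frac1{2\Delta}\sum_{\sigma\ne o}\hW(\sigma)\nabla g(\sigma)^2$. Applying Cauchy--Schwarz along the path from each $\sigma'$ to $o$, and then~\eqref{eq:vol}, gives
\[
\mathrm{Var}_\pi(g)\le\sum_{\sigma'}\pi(\sigma')\big(g(\sigma')-g(o)\big)^2
\le\frac h\Delta\sum_{\sigma\ne o}\nabla g(\sigma)^2\sum_{\sigma'\preceq\sigma}\deg(\sigma')
\le12h^2\,\mathcal E(g).
\]
Each endpoint is therefore within distance $\sqrt{6h}\,e^{-t/(12h^2)}\le\beta/(2q)$ of $\pi$. Replacing all $q$ endpoints by independent draws from $\pi$ changes the output distribution by at most $\beta/2$. None of these draws is a terminal with probability at most $(1-1/(3h))^q\le\beta/2$. Otherwise the first terminal has distribution $\mathcal D(r,Z)$.
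\end{proof}

The bound~\eqref{eq:acc} holds for a fixed $r$, whereas our residuals depend on earlier samples. The next theorem closes this gap. A \emph{client} is an algorithm that inserts product functions and calls $\textsc{Sample}$. Its choices may depend on the tables, on its own coins and on the answers it has received, but it has no other access to the sketches. In the \emph{ideal run} of a client, each call is answered by a fresh draw from $\mathcal D(r,Z)$.

\begin{theorem}\label{thm:sampler}
Suppose a client makes at most $Q$ calls. Set $\lambda=\lceil8\ln(4Qhn^\tau/\delta)\rceil$ and $\beta=\delta/(4Q)$. Then the real run and the ideal run are within total variation distance $\delta/2$. Up to factors polylogarithmic in $Q$, an insertion takes time $\tO(\tau^3n)$, and a call on a combination of $K$ functions takes time $\tO(\tau^6K)$.
\end{theorem}
\begin{proof}
Let $\omega$ denote all the random matrices. For each fixed $\omega$ we couple the two runs, giving the client the same coins in both. Suppose the runs agree so far and $\omega$ is accurate for the vector $r$ of the next call. By Lemma~\ref{lem:walk}, the two answers can be coupled so that they differ with probability at most $\beta$. In any other situation, draw the answers independently.

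The runs can differ only if one of these couplings fails, or if $\omega$ is inaccurate for some vector $r$ queried in the \emph{ideal} run. The first event has probability at most $Q\beta=\delta/4$. The ideal run has the same distribution for every $\omega$, so it is independent of $\omega$. Conditioning on it fixes at most $Q$ vectors and leaves the distribution of $\omega$ unchanged. By~\eqref{eq:acc}, the second event has probability at most $Qhn^\tau e^{-\lambda/8}\le\delta/4$.

Each of $k,\lambda,h$ is $\tO(\tau)$. An insertion costs $O(\lambda\tau nk\log k)=\tO(\tau^3n)$. A call makes $\tO(\tau^3)$ evaluations of $\hW$, each of cost $\tO(\tau^3K)$.
\end{proof}

\subsection{Estimating Sums of Residuals}\label{sec:est}

In this subsection all calls are ideal and $\Lambda>0$. Given $\gamma,\delta'\in(0,1/2)$, we build a \emph{summary} of $r$ in three steps. Let $\psi(Z)=Z/(\Lambda+Z)$ be the probability of the answer $\bot$. We estimate it by the observed frequency of $\bot$.

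\begin{enumerate}
\item Draw $x$ from $\mathcal D(r,0)$. For $Z=2^jr(x)^2$ with $j=0,1,\dots,\lceil\log_2(8n^\tau/\delta')\rceil$, estimate $\psi(Z)$ within $1/6$. Keep the first $Z$ whose estimate is at least $1/2$.
\item For this $Z$, compute an estimate $\hat\psi$ of $\psi(Z)$ within $\gamma/100$. Put $\widehat\Lambda=Z(1-\hat\psi)/\hat\psi$.
\item Draw $\lceil8\ln(8(n+1)^{2d}/\delta')\rceil$ groups of $\lceil36/\gamma^2\rceil$ rows from $\mathcal D(r,0)$, and store the rows with their residuals.
\end{enumerate}
If a step is undefined, the procedure fails. For a box $B$, define $\hat s(B)$ as $\widehat\Lambda$ times the median, over the groups, of the group average of $\mathbf 1_B(x)/r(x)$. Define $\hat u(B)$ in the same way from $\mathbf 1_B(x)$.

\begin{lemma}\label{lem:summary}
The summary can be built with $\tO(\tau+d/\gamma^2)$ calls, where $\tO$ also hides logarithms of $1/\delta'$, so that the following holds with probability at least $1-\delta'$. We have $|\widehat\Lambda-\Lambda|\le\gamma\Lambda/3$, and every box $B$ satisfies
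\begin{equation}\label{eq:est}
|\hat s(B)-s(B)|\le\gamma\sqrt{|B|\,\Lambda},\qquad|\hat u(B)-u(B)|\le\gamma\sqrt{u(B)\,\Lambda}.
\end{equation}
\end{lemma}
\begin{proof}
In Step 1, $r(x)^2\le\Lambda$ always. Since $|J|\le n^\tau$, we have $r(x)^2\ge\delta'\Lambda/(4n^\tau)$ except with probability $\delta'/4$. In that case the values $Z$ start at or below $\Lambda$ and reach at least $2\Lambda$. By Hoeffding's inequality, $\tO(\tau)$ calls in total make all estimates of Step 1 correct within $1/6$, except with probability $\delta'/4$. The chosen $Z$ then has $\psi(Z)\ge1/3$. Every $Z\ge2\Lambda$ has $\psi(Z)\ge2/3$ and passes the test, so the chosen $Z$ is at most $4\Lambda$. Thus $\psi=\psi(Z)\in[1/3,4/5]$.

Step 2 needs $\tO(1/\gamma^2)$ calls for failure probability $\delta'/4$. When it succeeds, $(1-\hat\psi)/(1-\psi)$ lies in $1\pm5\gamma/100$ and $\hat\psi/\psi$ lies in $1\pm3\gamma/100$. Their quotient is $\widehat\Lambda/\Lambda$, which therefore lies in $1\pm\gamma/3$.

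For Step 3, fix a box $B$ and let $x$ be drawn from $\mathcal D(r,0)$. Then
\[
\E\frac{\mathbf 1_B(x)}{r(x)}=\frac{s(B)}\Lambda,\qquad
\E\frac{\mathbf 1_B(x)}{r(x)^2}\le\frac{|B|}\Lambda,\qquad
\E\,\mathbf 1_B(x)=\E\,\mathbf 1_B(x)^2=\frac{u(B)}\Lambda .
\]
By Chebyshev's inequality, a group average of $\mathbf 1_B(x)/r(x)$ is within $\frac\gamma3\sqrt{|B|/\Lambda}$ of its mean with probability at least $3/4$. The same holds for $\mathbf 1_B(x)$ with error $\frac\gamma3\sqrt{u(B)/\Lambda}$. By the median trick and a union bound, both medians satisfy these bounds for all boxes, except with probability $\delta'/4$. Cauchy--Schwarz gives $|s(B)|\le\sqrt{|B|\Lambda}$, so
\[
|\hat s(B)-s(B)|\le\Big(1+\frac\gamma3\Big)\frac\gamma3\sqrt{|B|\Lambda}+\frac\gamma3|s(B)|\le\gamma\sqrt{|B|\Lambda}.
\]
The bound for $\hat u$ follows in the same way from $u(B)\le\sqrt{u(B)\Lambda}$.
\end{proof}

The factor $\sqrt{|B|}$ in~\eqref{eq:est} matches the normalization in~\eqref{eq:gain}. This is why we need no lower bound on the number of rows on either side of a split.

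\subsection{Training the Boosted Trees (Algorithm 3)}

Put $\gamma=\epsilon\sqrt\eta/12$ and $\delta'=\delta/(2M)$. Algorithm 3 draws the sketches of Theorem~\ref{thm:sampler} once, for $Q=\tO(M(\tau+d/\gamma^2))$ calls, and inserts the label. It then trains each tree as follows.

\begin{enumerate}
\item Call $\textsc{Sample}(r,0)$ on the current residual~\eqref{eq:comb}. If the answer is $\bot$, report that the loss is zero and stop. Otherwise build a summary of $r$.
\item Grow the tree in the order of Algorithm 1. At a node $v$, one SumProd query gives the exact sizes $|A|,|B|$ for all candidate splits. Let $\widehat\Gamma(A,B)$ be the last expression in~\eqref{eq:gain} with $\hat s$ in place of $s$. Choose a split that maximizes $\widehat\Gamma$. Mark $v$ as \emph{light} if this maximum is below $\eta\widehat\Lambda/2$.
\item Let each leaf, with box $B$, predict $\hat s(B)/|B|$. Insert the indicator of $B$ into the sketches.
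\end{enumerate}

\begin{theorem}\label{thm:main}
After a setup of time $\tO(\tau(\tau^2+d)n)$, Algorithm 3 trains $R_{m+1}$ with $O(L)$ SumProd queries and at most $L$ insertions, in time~\eqref{eq:time}. With probability at least $1-\delta$, the following statements hold for all the trees it trains, where $\Lambda$ is the loss just before the tree in question.
\begin{enumerate}
\item[(a)] The split chosen at a node $v$ that is not light has gain at least $(1-\epsilon)\Gamma_v$. Every light node has $\Gamma_v<\eta\Lambda$.
\item[(b)] On each leaf, the squared error of the prediction exceeds that of the best constant by at most $\epsilon^2\eta\Lambda$.
\item[(c)] Every box $B$ has $|\hat u(B)-u(B)|\le\epsilon\max\{u(B),\eta\Lambda\}$. In particular, $\hat u(J)$ approximates the sum of squared residuals within $1\pm\epsilon$.
\end{enumerate}
On the same event, the algorithm stops before training $M$ trees only if the loss is zero. The stated time includes computing $\hat u$ on both sides of every candidate split.
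\end{theorem}
\begin{proof}
\emph{Runtime.} The SumProd queries and the insertions cost $\tO(L(\tau^3+d)n)$. The summary costs $\tO((\tau+d/\gamma^2)\tau^6K+d^2/\gamma^2)$ and holds $\tO(d/\gamma^2)$ rows. At a node, select the stored rows that lie in $J^{(v)}$. For each feature, sort these rows and sweep the threshold upward. Each row enters the left side once and changes the averages of one group, so balanced search trees maintain the medians. A downward sweep handles the right sides. This costs $\tO(dn+d^2/\gamma^2)$ per node. Adding these terms, with $K\le mL+1$, gives~\eqref{eq:time}.

\emph{Accuracy.} Algorithm 3 is a client, so by Theorem~\ref{thm:sampler} it suffices to show that its ideal run succeeds with probability $1-\delta/2$. In that run, Step 1 receives $\bot$ exactly when $\Lambda=0$. Apply Lemma~\ref{lem:summary} in each round, conditioned on the earlier rounds. With probability at least $1-M\delta'=1-\delta/2$, its conclusion holds in all rounds. Assume this. Since~\eqref{eq:est} holds for every box, it holds for the boxes that were chosen using the summary.

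Put $b=\sqrt{\eta\Lambda}$. By~\eqref{eq:gain} and~\eqref{eq:est}, every candidate split satisfies
\[
\Big|\sqrt{\widehat\Gamma(A,B)}-\sqrt{\Gamma(A,B)}\Big|
\le\gamma\sqrt\Lambda\;\frac{\sqrt{|A|}+\sqrt{|B|}}{\sqrt{|A|+|B|}}
\le\sqrt2\,\gamma\sqrt\Lambda\le\frac{\epsilon b}8\le\frac b{16}.
\]
Since $\gamma\le1/24$, the number $(\eta\widehat\Lambda/2)^{1/2}$ lies between $0.7b$ and $0.72b$. So a light node has $\sqrt{\Gamma_v}<0.72b+b/16<b$. Any other node has $\sqrt{\Gamma_v}\ge0.7b-b/16\ge b/2$. At such a node the gain $\Gamma$ of the chosen split satisfies
\[
\sqrt\Gamma\ge\sqrt{\Gamma_v}-\epsilon b/4\ge(1-\epsilon/2)\sqrt{\Gamma_v}.
\]
Squaring proves (a). The excess error on a leaf with box $B$ is $(\hat s(B)-s(B))^2/|B|\le\gamma^2\Lambda$, which proves (b). Finally, $\gamma\sqrt{u(B)\Lambda}\le\epsilon\sqrt{u(B)\cdot\eta\Lambda}$, which proves (c).
\end{proof}

\begin{corollary}
For fixed $\tau$ and $d$, and $n\ge M/(\epsilon^2\eta)$, Algorithm 3 trains all $M$ trees in time $\tO(MLn)$. The corresponding bound for Algorithm 2 is $O(M^2L^2n)$.
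\end{corollary}
\begin{proof}
Sum the bounds of Theorems~\ref{thm:main} and~\ref{thm:exact} over $m<M$.
\end{proof}

\begin{corollary}
With $O((m+1)L)$ further SumProd queries at each light node, Algorithm 3 chooses a split of gain at least $(1-\epsilon)\Gamma_v$ at every node it splits, with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Split the light nodes by Algorithm 2. This does not consult the sketches, so the modified algorithm is still a client and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

Because all errors scale with the current loss, they do not put a floor under the loss that can be reached.

\begin{corollary}
Let $L\ge2$, $\kappa\in(0,1]$ and $\eta\le\kappa/L$. Suppose that in every round the root $v$ has $\Gamma_v\ge\kappa\Lambda$. On the event of Theorem~\ref{thm:main}, the final loss is at most $(1-(1-2\epsilon)\kappa)^M\sum_{x\in J}x_y^2$.
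\end{corollary}
\begin{proof}
The root is not light, and all gains are nonnegative. With the best constants at its leaves, a tree would therefore lower the loss by at least $(1-\epsilon)\kappa\Lambda$. By (b), the actual predictions add at most $L\epsilon^2\eta\Lambda\le\epsilon\kappa\Lambda$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our algorithms apply equally when the first $m$ trees are given as input. Inserting their leaves and building a summary approximates the loss in time $\tO(mLn)$, when $\tau$ and $d$ are polylogarithmic and $\epsilon$ is constant. Theorem~\ref{thm:exact} and Corollary~\ref{cor:node} give multiplicative guarantees at $L$ arbitrary nodes in time $\tO(mL^2n)$. We give evidence that neither bound can be improved polynomially. The evidence concerns given trees, and we do not claim that greedy training produces the trees used below.

An \emph{oblivious branching program} of width $w$ and length $D$ has $D$ layers and a register with values in $\{0,\dots,w-1\}$, initially $0$. Layer $i$ reads a fixed Boolean variable. If it reads $\xi$ and the register holds $z$, it sets the register to $\phi_i(z,\xi)$. The program accepts if the final value is nonzero.

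We know of no algorithm that decides satisfiability of all polynomial-size programs on $V$ variables in time $O(2^{(1-c)V})$ for a constant $c>0$. Such programs can express CNF formulas of unbounded clause width. They are much more general than the bounded-width formulas for which subexponential algorithms were announced in 2026 (see~\cite{SH}). Basing lower bounds on branching programs was proposed in~\cite{AHVW}, and the division of the variables into groups follows~\cite{Williams}.

\begin{theorem}\label{thm:lower}
Fix $\mu,\nu\in(0,1]$ and $c>0$. Consider inputs consisting of an acyclic join and $m=n^{\mu+o(1)}$ trees with at most $L=n^{\nu+o(1)}$ leaves each, where $\tau$, $d$ and all bit lengths are polylogarithmic in $n$. Suppose one of the following tasks can be performed with probability at least $2/3$.
\begin{enumerate}
\item[(a)] In time $\tO((mLn)^{1-c})$, approximate the loss within some finite factor.
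\item[(b)] Given also a partial tree with at most $L$ leaves, in time $\tO((mL^2n)^{1-c})$, approximate $u(J^{(v)})$ within some finite factor at each of its leaves $v$.
\item[(c)] Given the same input and time as in (b), find a split of gain at least $\Gamma_v/2$ at each of its leaves $v$ that has a candidate split.
\end{enumerate}
Then there is $c'>0$ such that satisfiability of polynomial-size oblivious branching programs on $V$ variables can be decided, with bounded error, in time $O(2^{(1-c')V})$.
\end{theorem}
\begin{proof}
After adding $O(1)$ unused variables, divide the variables into four groups of sizes $\lfloor\mu t\rfloor$, $\lfloor\nu t\rfloor$, $\lfloor\nu t\rfloor$ and $t$, for an integer $t$. For task (a), take the third group to be empty instead.

\emph{Tables.} For each layer $i$ make a table with columns $(E,P_{i-1},X_i,P_i)$. Its rows are all tuples $(e,z,\xi,\phi_i(z,\xi))$ in which $e$ encodes an assignment to the fourth group. We require $z=0$ if $i=1$, and we require $\xi$ to agree with $e$ if layer $i$ reads a variable of the fourth group. Add four tables that share no column with any other table. The first has one column $A$ listing the assignments to the second group. The second has one column $B$ listing the assignments to the third group. The third has one column $U$ with values $0,1$. The last has columns $(U',y)$ and rows $(0,0)$ and $(1,\kappa)$. The join is acyclic, $\tau$ and $d$ are $O(D)$, and every table has at most $n=2w2^t$ rows. Set $\kappa=0$ for (a) and (b), and $\kappa=1/(2n^\tau)$ for (c).

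\emph{Trees.} Make one tree for each assignment $a'$ to the first group. It splits on $A$ until the value $a$ of $A$ is determined. It then tests that $U=1$, that $P_D\ge1$, and that $X_i$ agrees with $(a',a)$ for each layer $i$ reading one of the first two groups. It predicts $1$ if all tests pass and $0$ otherwise. Each test is a single threshold, so the tree has at most $L=2^{\lfloor\nu t\rfloor}(D+3)$ leaves.

The partial tree splits on $B$ until its value $b$ is determined. It then tests that $X_i$ agrees with $b$ for each layer reading the third group. Let $v_b$ be the leaf reached when all these tests pass. For task (a) there is only the empty assignment $b$, and $J^{(v_b)}=J$.

\emph{Correctness.} Let $F$ be the sum of the $m$ trees, a function with nonnegative integer values. A row of $J^{(v_b)}$ with $F>0$ records an accepting computation on a full assignment $(a',a,b,e)$. Conversely, every such computation gives such a row. So $F$ vanishes on $J^{(v_b)}$ exactly when $b$ has no satisfying extension. When $\kappa=0$ we have $r=-F$, and either of (a) and (b) decides satisfiability.

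For (c) we have $r=\kappa U'-F$. The set $J^{(v_b)}$ is nonempty, since it contains a row for every computation, accepting or not, on an assignment that extends $b$. Let $N\le n^\tau$ be its size. For a uniform row of this set, $U$ and $U'$ are uniform bits, independent of each other and of the other features. The function $F$ does not depend on $U'$, so by~\eqref{eq:gain} the split on $U'$ has gain $N\kappa^2/4$.

If $F$ vanishes on $J^{(v_b)}$, then every other split has gain zero. Otherwise, since $F=0$ when $U=0$, the means of $r$ on the two sides of the split on $U$ differ by at least $2/N\ge4\kappa$. That split has at least $16$ times the gain of the split on $U'$. Hence the algorithm of (c) splits $v_b$ on $U'$ exactly when $b$ has no satisfying extension.

\emph{Time.} The product $mLn$ in case (a), and the product $mL^2n$ in the other cases, is $2^V\mathrm{poly}(V)$. The instance is built in time $(mL+n)\,\mathrm{poly}(V)$, which is smaller than $2^V$ by an exponential factor. The theorem follows.
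\end{proof}

\begin{thebibliography}{99}
\bibitem{AHVW} A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In \emph{STOC}, 2016.
\bibitem{FAQ} M. Abo Khamis, H. Q. Ngo, and A. Rudra. FAQ: questions asked frequently. In \emph{PODS}, 2016.
\bibitem{Ahle} T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{SODA}, 2020.
\bibitem{Bharadwaj} V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Bulu\c{c}, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. In \emph{NeurIPS}, 2023.
\bibitem{CART} L. Breiman, J. Friedman, R. Olshen, and C. Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.
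\bibitem{CCF} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.
\bibitem{CSP} S. Cromp, A. Samadian, and K. Pruhs. Relational boosted regression trees. arXiv:2107.12373, 2021.
\bibitem{ES} A. Esmailpour and S. Sintos. Faster relational algorithms using geometric data structures. arXiv:2603.11402, 2026.
\bibitem{Heddes} M. Heddes, I. Nunes, T. Givargis, and A. Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.
\bibitem{JoinBoost} Z. Huang, R. Sen, J. Liu, and E. Wu. JoinBoost: grow trees over normalized data using only SQL. arXiv:2307.00422, 2023.
\bibitem{MVS} B. Ibragimov and G. Gusev. Minimal variance sampling in stochastic gradient boosting. In \emph{NeurIPS}, 2019.
\bibitem{JSWY} R. Jayaram, A. Samadian, D. P. Woodruff, and P. Ye. In-database regression in input sparsity time. In \emph{ICML}, 2021.
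\bibitem{LightGBM} G. Ke, Q. Meng, T. Finley, T. Wang, W. Chen, W. Ma, Q. Ye, and T.-Y. Liu. LightGBM: a highly efficient gradient boosting decision tree. In \emph{NeurIPS}, 2017.
\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.
\bibitem{SH} MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
\bibitem{LMFAO} M. Schleich, D. Olteanu, M. Abo Khamis, H. Q. Ngo, and X. Nguyen. A layered aggregate engine for analytics workloads. In \emph{SIGMOD}, 2019.
\bibitem{SDP} \emph{Semidefinite programming faster than $n^{3.5}$}. arXiv:2612.33657, 2026.
\bibitem{SJ} A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82(1):93--133, 1989.
\bibitem{Tang} E. Tang. A quantum-inspired classical algorithm for recommendation systems. In \emph{STOC}, 2019.
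\bibitem{Williams} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348:357--365, 2005.
\bibitem{WZ} D. P. Woodruff and A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. In \emph{ICML}, 2022.
\bibitem{Yann} M. Yannakakis. Algorithms for acyclic database schemes. In \emph{VLDB}, 1981.
\end{thebibliography}

\appendix
\section{Database Background}\label{app}

\begin{definition}[Join]
Tables are sets of rows. The join $T_1\bowtie\cdots\bowtie T_\tau$ consists of the assignments to all columns whose restriction to the columns of $T_i$ is a row of $T_i$, for every $i$.
\end{definition}

\begin{definition}[Acyclic Join]
A \emph{join tree} is a tree on the tables in which the tables containing any given column form a connected subtree. Adjacent tables need not share a column. A join is \emph{acyclic} if it has a join tree.
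\end{definition}

By connectedness, rows that agree along every edge of a join tree agree on all shared columns. This justifies the description of $J$ in Section~1.1.1 and the decomposition~\eqref{eq:rec}. One upward and one downward round of semijoins remove all rows that take part in no row of $J$~\cite{Yann}. For a cyclic join, materializing the bags of a fractional hypertree decomposition of width $\mathrm{fhtw}$ gives an equivalent acyclic join with at most $n^{\mathrm{fhtw}}$ rows per table, and our algorithms apply to that join.

\begin{proof}[Proof of Lemma~\ref{lem:faq}]
Assign each feature to one table that contains it. For a box, let $f_i(\rho)$ be $1$ if $\rho$ meets the conditions on the features assigned to $T_i$, and $0$ otherwise. This proves the first claim.

For a product function $f$, compute from the leaves of the join tree upward
\[
A_j(\rho)=\sum_{\rho'\in T_j[\rho]}a_j(\rho'),\qquad a_i(\rho)=f_i(\rho)\prod_{j\in\ch(i)}A_j(\rho).
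\]
Then set $b_1\equiv1$ and compute downward, for $j\in\ch(i)$,
\[
b_j(\rho')=\sum_{\rho\in T_i:\ \rho'\in T_j[\rho]}b_i(\rho)f_i(\rho)\prod_{j'\in\ch(i)\setminus\{j\}}A_{j'}(\rho).
\]
The distinct intervals $T_j[\rho]$ partition $T_j$, and each sum is formed once per interval. The products that omit one child come from prefix and suffix products. Both passes therefore take time $O(\tau n)$. By distributivity, $a_i(\rho)b_i(\rho)$ is the sum of $f(x)$ over the rows $x\in J$ with $x^i=\rho$. Prefix and suffix sums of these values, in the sorted order of each feature, take further time $O(dn)$.
\end{proof}

\end{document}
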